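# Optimal control without an index: a Ljusternik theorem for analytic differential-algebraic equations with controllable linearization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a real analytic differential-algebraic equation near a real analytic solution whose linearization is controllable, in the sense that it has a differential operator as right inverse. No rank is assumed to be constant, so the equation need not have an index at any point of the solution. We prove that analytic approximate solutions of any order can be corrected to exact solutions of any prescribed finite smoothness, subject to boundary conditions that are independent for the linearization. This yields a linear test for local controllability. It also yields necessary optimality conditions of first and second order, which hold on the whole interval, include transversality conditions, and are stated in the original data. Examples show that the existence theorem fails for $C^\infty$ equations, and for analytic equations whose linearization is merely regular.

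**Keywords** Differential-algebraic equation · Optimal control · Ljusternik theorem · Local controllability · Formal adjoint · Singular solution

## 1 Introduction

The subject of this paper is the optimal control problem
$$\mathcal J(z)=\mathcal M(z(\bar t))+\int_{\underline t}^{\bar t}\mathcal K(t,z(t))\,dt=\min! \tag{1}$$
constrained by a differential-algebraic equation (DAE)
$$F(t,z,\dot z)=0 \tag{2}$$
on $\mathbb I=[\underline t,\bar t]$ and by initial or boundary conditions
$$\Psi(z)=0. \tag{3}$$
The unknown $z=(x,u)$ takes values in $\mathbb R^n$ and collects states and controls. The function $F$ takes values in $\mathbb R^m$.

Necessary conditions for such problems were obtained for semi-explicit systems of index one in [18], for structured systems of higher index in [9, 20], and for implicit systems under surjectivity or calmness conditions in [3, 5, 16]. Kunkel and Mehrmann [12] treated unstructured systems of arbitrary index. They assume that the Jacobians of a derivative array have constant ranks (Hypothesis 3 in [12]) and derive the optimality conditions for an implicitly defined reduced system. They point out that these conditions cannot in general be rewritten in the original data. For linear-quadratic problems, the relation to the formal adjoint of the original equation is analyzed in [13]. Among recent contributions, [17] gives a constraint qualification for passing from asymptotic to exact conditions. In [7], Euler–Lagrange equations are derived algebraically over the differential field of the system, that is, for generic solutions.

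The purpose of rank assumptions is to make sure that solutions of the linearized equation are tangent to solutions of (2). We ask whether this can be decided from the linearization along the one solution of interest. The equation
$$u\dot x=(t+i)x+u^2,\qquad x\in\mathbb C,\quad u\in\mathbb R,\quad t\in[-2,2], \tag{4}$$
shows the difficulty. At $z^*=0$ its linearization says that $\Delta x=0$ and that $\Delta u$ is arbitrary. For $u\ne0$, however, (4) is a singularly perturbed differential equation, with fast modes that the linearization does not see. For the constant control $u=\varepsilon>0$, every solution is exponentially large in $1/\varepsilon$. The implicit function theorem of Nash and Gromov [10] does not apply either, since it needs right inverses of the linearizations at all functions near $z^*$.

Our main result, Theorem 14, shows that the linearization nevertheless suffices, provided that $F$ and $z^*$ are real analytic and the linearization is controllable. Under these assumptions, and for boundary conditions that are independent for the linearization, analytic approximate solutions of any order can be corrected to exact $C^k$ solutions on all of $\mathbb I$. We deduce:

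- a linear test for local controllability (Corollary 15);
- the necessity of the formal adjoint equation for the initial value problem of [12], together with the correct end condition (Theorem 17);
- first order conditions with restricted controls and states, and second order conditions in the unrestricted case (Theorems 18 and 19).

These results do not contain those of [12], which allow smooth data and uncontrollable linearizations. We also do not prove a pointwise maximum condition.

The proof does not attempt to regularize (2). It enlarges (2) by all analytic relations that hold for the formal power series solutions near $z^*$. The central step, Theorem 9, shows that the enlarged system has no uncontrollable modes. Roughly speaking, each fast mode can either be switched off exactly or be steered.

Several ingredients come from earlier work. The description of controllability by torsion-free modules is due to Fliess [6], and the integrability of the torsion goes back to [1]. Steering along a nearby trajectory with better properties is the idea of Coron's return method [4]. The division argument in Sect. 3.4 is modeled on Artin's [2].

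Section 2 states the hypothesis and the tools we use. Section 3 proves the existence theorem, and Sect. 4 derives the optimality conditions. Examples follow in Sect. 5 and conclusions in Sect. 6.

## 2 Preliminaries

### 2.1 Notation

Analytic always means real analytic, and $\mathcal O$ is the ring of functions analytic near $\mathbb I$. We write $[z]_k=(z,\dot z,\dots,z^{(k)})$. Subscripted variables denote partial derivatives. As in [12], the derivative array $F_\ell$ consists of $F$ and its first $\ell$ total time derivatives, and $F_{\ell;z}$ and $F_{\ell;\dot z,\dots,z^{(\ell+1)}}$ are its Jacobians.

For a ring $\mathbb F$ with a derivation $D$, let $\mathbb F[\partial]$ be the ring of differential operators, with $\partial c=c\partial+Dc$. The formal adjoint of a matrix operator $P=\sum_jP_j\partial^j$ is $P^*=\sum_j(-\partial)^jP_j^T$.

The functions $\mathcal M$ and $\mathcal K$ are $C^\infty$. The boundary conditions have the form
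$$\Psi(z)=\psi([z]_k(\underline t),[z]_k(\bar t))\in\mathbb R^{n_b}$$
with $\psi\in C^\infty$, where $k\ge1$ may be increased at will and $n_b=0$ is allowed. A *local minimum* is a feasible function that minimizes $\mathcal J$ among the feasible $C^k$ functions in a $C^k$ neighborhood, for some $k$. This includes smooth weak and strong minima. Primes, as in $\mathcal J'$ and $\Psi'$, denote derivatives at the reference solution $z^*$.

### 2.2 The linearized equation

Let $z^*$ solve (2) and set
$$L=F_{\dot z}\,\partial+F_z,\qquad L^*\lambda=F_z^T\lambda-\tfrac{d}{dt}(F_{\dot z}^T\lambda),$$
with the coefficients evaluated along $z^*$.

**Hypothesis 1** The solution $z^*$ is analytic near $\mathbb I$, and $F$ is analytic near the curve $(t,z^*,\dot z^*)$. The linearization is *controllable*, that is, there exists $R\in\mathcal O[\partial]^{n,m}$ with $LR=I$.

For a given order of $R$, the equation $R^*L^*=I$ is a linear algebraic system for the coefficients of $R^*$. For constant coefficients, controllability means that $sF_{\dot z}+F_z$ has full row rank for all $s\in\mathbb C$, whatever the index. For explicit systems $\dot x=Ax+Bu$ with analytic coefficients it is ordinary controllability. In general it expresses the absence of abnormal multipliers.

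**Lemma 2** *An operator $L\in\mathcal O[\partial]^{m,n}$ is controllable if and only if $L^*\lambda=0$ has no nonzero analytic solution on an open subinterval of $\mathbb I$ and no nonzero distributional solution supported at a point of $\mathbb I$.*

*Proof* If $LR=I$, then $\lambda=R^*L^*\lambda$, which gives one direction.

For the converse, diagonalize $L$ over the meromorphic functions by Theorem 3 below. A zero row or a diagonal entry of positive order would give a local analytic solution. So $L$ has a meromorphic right inverse, and $LR_1=aI$ for some $R_1\in\mathcal O[\partial]^{n,m}$ and a nonzero polynomial $a$ with all its roots in $\mathbb I$.

Every element of the right module $\mathcal O[\partial]^m/L\,\mathcal O[\partial]^n$ is therefore annihilated by a power of $a$. By Kashiwara's lemma [22, Sect. 1.6], such a module is a direct sum of copies of the modules of distributions supported at the roots of $a$. The projection onto a summand would give a nonzero point-supported solution of $L^*\lambda=0$. Hence the module is zero, and $R$ exists. □

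From now on $\ell$ is the order of $R$, and
$$\Pi=I-RL,\qquad r=\ell+2.$$
We write $\ker L$ for the space of analytic solutions of $L\Delta z=0$. The operator $\Pi$ projects $\mathcal O^n$ onto $\ker L$. The boundary conditions are called *independent* if $\Psi'(\ker L)=\mathbb R^{n_b}$.

### 2.3 Tools from algebra and analytic geometry

**Theorem 3** (Jacobson [11]) *Let $\mathbb F$ be a differential field. Every matrix over $\mathbb F[\partial]$ can be diagonalized by invertible transformations from the left and right. Every finitely generated left $\mathbb F[\partial]$-module is the direct sum of a free module and its torsion submodule. The latter is the largest submodule of finite dimension over $\mathbb F$.*

On Laurent and Puiseux series in $\varepsilon$, we write $\operatorname{ord}$ for the lowest exponent and $\vartheta=\varepsilon\,d/d\varepsilon$.

**Theorem 4** (Turrittin, Levelt [14]) *Let $\mathbb F$ be an algebraically closed field of characteristic zero. Let $\nabla$ be an additive operator on a finite dimensional $\mathbb F((\varepsilon))$-space with $\nabla(c\omega)=\vartheta(c)\omega+c\nabla\omega$. After extension of scalars to some $\mathbb F((\varepsilon^{1/\nu}))$, there is a basis in which*
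$$\nabla=\vartheta+\operatorname{diag}\big((\vartheta\phi_i)I+C_i\big).$$
*Here the $\phi_i$ are distinct polynomials in $\varepsilon^{-1/\nu}$ without constant term. Each $C_i$ is a matrix over $\mathbb F$, no two eigenvalues of which differ by a nonzero element of $\nu^{-1}\mathbb Z$.*

**Theorem 5**

1. (Frisch [8]) *The ring of germs of analytic functions along $\mathbb I\times\{0\}\subset\mathbb R\times\mathbb R^j$ is Noetherian.*
2. (Łojasiewicz [23]) *Let $G$ be analytic with nonempty zero set $Z$. On each compact subset of its domain, $\operatorname{dist}(\cdot,Z)\le C|G|^\alpha$ for some $C,\alpha>0$.*
3. (Artin [2]) *If a system $\Phi(\sigma,c)=0$, analytic near $(0,c_0)$, has a formal power series solution $c(\sigma)$ with $c(0)=c_0$, then it has a convergent one with $c(0)=c_0$.*

We also use Weierstrass division along $\mathbb I$. Let $W(t,\sigma)$ be a monic polynomial in $t$ such that all roots of $W(t,0)$ lie in $\mathbb I$. Every element of $\mathcal O[[\sigma]]$ is then uniquely a multiple of $W$ plus a polynomial in $t$ of lower degree. Every element that is nonzero at $\sigma=0$ is a unit times such a $W$. Both statements follow by induction on the order in $\sigma$. For data analytic near $\mathbb I\times\{0\}$, Cauchy's formula shows that quotient and remainder are analytic.

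## 3 Existence of neighboring solutions

Hypothesis 1 is assumed throughout Sects. 3 and 4.

### 3.1 A normal form and its formal solution

We substitute
$$z=z^*+Rw_1+\Pi w_2,\qquad w=(w_1,w_2)\in\mathbb R^m\times\mathbb R^n. \tag{5}$$
Since $LR=I$ and $L\Pi=0$, equation (2) becomes
$$w_1=\mathcal N(t,[w]_r), \tag{6}$$
where $\mathcal N$ is analytic and vanishes to second order at $[w]_r=0$. Every smooth $z$ has the form (5), with $w_1=L(z-z^*)$ and $w_2=z-z^*$.

Let $\mathcal A_s$ be the ring of germs along $\mathbb I\times\{0\}$ of analytic functions of $(t,[w]_s)$. The union $\mathcal A$ of these rings carries the total derivative $D$.

Let $h$ be a vector of $n$ differential indeterminates, and put
$$\mathcal P=\mathcal O[h,\dot h,\ddot h,\dots],\qquad \Bbbk=\operatorname{Frac}\mathcal P,\qquad \mathbb K=\Bbbk((\varepsilon)).$$
The total derivative $D$ acts on $\mathbb K$ coefficientwise. It commutes with $\vartheta$ and does not lower $\operatorname{ord}$. Let $\mathcal S\subset\mathbb K$ be the differential ring of all series $\sum_{j\ge0}\varepsilon^jc_j$ in which $c_j\in\mathcal P$ is homogeneous of degree $j$.

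For $\hat w_2=\varepsilon h$, iteration of (6) converges $\varepsilon$-adically to a formal solution $\hat w_1\in\mathcal S^m$ with $\operatorname{ord}\hat w_1\ge2$. Substituting $\hat w$ defines a homomorphism $\mathcal A\to\mathcal S$ that commutes with $D$. Its kernel $\mathfrak p$ is a prime differential ideal and contains the components of $w_1-\mathcal N$. We regard
$$\mathbb E=\operatorname{Frac}(\mathcal A/\mathfrak p)$$
as a differential subfield of $\mathbb K$.

### 3.2 Absence of uncontrollable modes

For $f\in\mathcal A$ put $df=\sum_jf_{w^{(j)}}dw^{(j)}$. Let $\Omega$ be the $\mathbb E$-space freely generated by the components of $dw,d\dot w,\dots$, modulo the span of all $df$ with $f\in\mathfrak p$. Then $d$ induces a derivation $\mathbb E\to\Omega$. The rule
$$\partial(c\,df)=Dc\,df+c\,dDf$$
makes $\Omega$ a left $\mathbb E[\partial]$-module, generated by the components of $dw$. It is the linearization of the system $\mathfrak p=0$. From (6) we have
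$$(I-N_1)\,dw_1=N_2\,dw_2,\qquad N_i=\sum_{j=0}^r\mathcal N_{w_i^{(j)}}\partial^j. \tag{7}$$
The coefficients of $N_1$ and $N_2$ lie in $\mathcal S$ and have positive order.

Let $T$ be the torsion submodule of $\Omega$. Our aim is to show that $T=0$. A subscript $\mathbb K$ denotes extension of scalars. By Theorem 3, $T_{\mathbb K}$ is the torsion submodule of $\Omega_{\mathbb K}$.

The ring $\mathcal W=\Bbbk[\partial]((\varepsilon))$ contains $\mathbb K[\partial]$ and has no zero divisors. The derivation
$$\delta:\mathbb K\to\mathcal W^{1,n},\qquad \delta c=\sum_jc_{h^{(j)}}\partial^j,$$
commutes with $\vartheta$ and satisfies $\delta Dc=\partial\,\delta c$. By the chain rule, $\operatorname{ev}(c\,df)=c\,\delta f$ defines a $\mathbb K[\partial]$-linear map $\operatorname{ev}:\Omega_{\mathbb K}\to\mathcal W^{1,n}$.

**Lemma 6** *The kernel of $\operatorname{ev}$ is $T_{\mathbb K}$.*

*Proof* The target is torsion free, so $T_{\mathbb K}$ lies in the kernel.

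The matrix $I-N_1$ is invertible over $\mathcal W$ by a Neumann series, so its rows are independent over $\mathbb K[\partial]$. By (7), the quotient of $\Omega_{\mathbb K}$ by the submodule generated by $dw_2$ is therefore a torsion module. Thus every $\omega$ satisfies $P\omega=Q\,dw_2$ with operators $P\ne0$ and $Q$. If $\operatorname{ev}\omega=0$, then $\varepsilon Q=0$, and so $P\omega=0$. □

The next lemma shows that $T_{\mathbb K}$ can also be differentiated with respect to $\varepsilon$. The construction is that of the Bott connection of a foliation.

**Lemma 7** *There is an additive operator $\nabla$ on $T_{\mathbb K}$ that commutes with $\partial$ and satisfies $\nabla(c\omega)=\vartheta(c)\omega+c\nabla\omega$ for $c\in\mathbb K$.*

*Proof* Let $\iota(\omega)\in\mathbb K$ be the result of applying the operator $\operatorname{ev}\omega$ to $h$. The functional $\iota$ vanishes on $T_{\mathbb K}$. Euler's identity for homogeneous polynomials gives $\iota(df)=\vartheta f$ for $f\in\mathbb E$.

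The exterior derivative $c\,df\mapsto dc\wedge df$ is well defined on $\Omega$, because the relations are spanned by closed forms. Contracting it with $\iota$ gives an additive map $\nabla:\Omega\to\Omega_{\mathbb K}$ with
$$\nabla(c\,df)=\vartheta c\;df-\vartheta f\;dc,\qquad c,f\in\mathbb E.$$
This formula shows that $\nabla\partial=\partial\nabla$ and that
$$\nabla(c\omega)=\vartheta(c)\omega-\iota(\omega)\,dc+c\nabla\omega.$$
The middle term vanishes for $\omega\in T$.

Let $\omega=\sum c_i\,df_i\in T$. Then $\sum c_i\,\delta f_i=0$ and $\sum c_i\,\vartheta f_i=0$. Apply $\vartheta$ to the first identity and $\delta$ to the second, and subtract. The result is $\operatorname{ev}(\nabla\omega)=0$. So $\nabla T\subseteq T_{\mathbb K}$ by Lemma 6, and $\nabla$ extends to $T_{\mathbb K}$ by the product rule. □

The form of (6) also implies that torsion elements can be integrated repeatedly without producing new denominators.

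**Lemma 8** *There are a basis of $T$ and a basis $(\chi_i)$ of the dual space of $T_{\mathbb K}$ with the following property. For each element $\omega$ of the first basis, there are $\omega_1,\omega_2,\ldots\in T_{\mathbb K}$ with*
$$\partial^j\omega_j=\omega,\qquad \chi_i(\omega_j)\in\mathcal S,\qquad \operatorname{ord}\chi_i(\omega_j)\to\infty\quad(j\to\infty).$$

*Proof* Let $U_j^\nu$ be the set of linear combinations of the components of $dw,\dots,dw^{(j)}$ with coefficients in $\mathcal S$ of order at least $\nu$. Put $U_{-1}^\nu=0$. After clearing denominators, $T$ has a basis in $U_{j_0}^0$ for some $j_0\ge r$.

Let $\omega\in T_{\mathbb K}\cap(U_j^\nu+U_{j_0}^{\nu+1})$ with $0\le j\le j_0$. We compute modulo $\partial(U_{j-1}^\nu+U_{j_0}^{\nu+1})$. Integration by parts gives
$$\omega\equiv b_1^Tdw_1+b_2^Tdw_2$$
with vectors $b_1,b_2$ over $\mathcal S$ of order at least $\nu$. A Neumann series gives a vector $c$ of the same kind with $c-N_1^*c=b_1$. By (7),
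$$b_1^Tdw_1\equiv c^T(I-N_1)\,dw_1=c^TN_2\,dw_2\equiv(N_2^*c)^Tdw_2.$$
Hence $\omega=\partial\tilde\omega+b^Tdw_2$ with $\tilde\omega\in U_{j-1}^\nu+U_{j_0}^{\nu+1}$ and $b\in\mathcal S^n$.

Applying $\operatorname{ev}$ yields $\partial\operatorname{ev}(\tilde\omega)=-\varepsilon b^T$. The coefficient of each power of $\varepsilon$ on the left is either zero or of positive degree in $\partial$. On the right, $\partial$ does not occur. So both sides vanish, and we obtain $\omega=\partial\tilde\omega$ with $\tilde\omega\in T_{\mathbb K}$.

Repeating this step $j_0+1$ times leads from $U_{j_0}^\nu$ to $U_{j_0}^{\nu+1}$. This produces elements $\omega_j\in T_{\mathbb K}\cap U_{j_0}^{\nu_j}$ with $\nu_j\to\infty$.

Finally, extend a basis of the $\mathbb E$-dual of $T$ to $\Omega$. Multiply these functionals by a common denominator of their values on the components of $dw,\dots,dw^{(j_0)}$. The resulting $\chi_i$ map $U_{j_0}^\nu$ to elements of $\mathcal S$ of order at least $\nu$. □

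**Theorem 9** *The module $\Omega$ is torsion free.*

*Proof* Suppose that $T\neq0$. Let $\bar\Bbbk$ be an algebraic closure of $\Bbbk$. All derivations of $\Bbbk$ extend uniquely to it. We apply Theorem 4 to $\nabla$ over $\bar\Bbbk$ and, in the resulting basis, write $\nabla=\vartheta+\Theta$ and $\partial=D+\Gamma$.

*Step 1: the form of $\partial$.* Since the two operators commute,
$$\vartheta\Gamma+[\Theta,\Gamma]=D\Theta.$$
For an off-diagonal block this reads
$$\vartheta\Gamma_{ij}+\vartheta(\phi_i-\phi_j)\Gamma_{ij}+C_i\Gamma_{ij}-\Gamma_{ij}C_j=0.$$
If $\Gamma_{ij}\ne0$, the second term has lower order than the others. Hence $\Gamma_{ij}=0$.

For a diagonal block we get $(\vartheta+\operatorname{ad}C_i)(\Gamma_{ii}-D\phi_i\,I)=DC_i$. The map $\mu+\operatorname{ad}C_i$ is invertible for every exponent $\mu\ne0$ that can occur. So on the $i$th block
$$\partial=D+(D\phi_i)I+\Gamma_i, \tag{8}$$
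with a matrix $\Gamma_i$ that does not depend on $\varepsilon$.

*Step 2: every block is fast.* Suppose that $D\phi_i=0$. Then $\partial$ does not lower the order on block $i$. For each basis element $\omega=\partial^j\omega_j$ of Lemma 8, the component in this block has arbitrarily high order and so vanishes. This is impossible for a basis.

Therefore each $D\phi_i$ has a leading term $\varepsilon^{-\kappa_i}\theta_i$ with $\kappa_i>0$ and $\theta_i\ne0$. Choose a block with minimal $\kappa_i$, and write $\kappa=\kappa_i$ and $\theta=\theta_i$ for it. Since $\theta$ is a coefficient of $D\phi_i$,
$$\theta=D\varphi\quad\text{for some }\varphi\in\bar\Bbbk. \tag{9}$$

*Step 3: bounds for the powers of $1/\theta$.* By (8), $\partial$ multiplies the leading term of a nonzero vector in block $i$ by $\varepsilon^{-\kappa_i}\theta_i$. Take a basis element $\omega$ of Lemma 8 with nonzero component in the chosen block. Then
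$$\operatorname{ord}\chi_i(\omega_j)\ge j\kappa-C$$
for all $i,j$ and a constant $C$. Moreover, for a suitable coordinate $\chi$ of the chosen block, $\chi(\omega_j)$ has the leading term $\varepsilon^{\mu+j\kappa}c\,\theta^{-j}$, with $\mu$ and $c\ne0$ independent of $j$.

Write $\chi=\sum_i\gamma_i\chi_i$ with Puiseux series $\gamma_i$, and compare the coefficients of $\varepsilon^{\mu+j\kappa}$ in $\chi(\omega_j)=\sum_i\gamma_i\chi_i(\omega_j)$. Only terms of the $\gamma_i$ with exponent at most $\mu+C$ contribute. Since $\chi_i(\omega_j)\in\mathcal S$, there are finitely many $c_\alpha\in\bar\Bbbk$, independent of $j$, such that
$$c\,\theta^{-j}=\sum_\alpha c_\alpha f_{\alpha j}\qquad\text{for all }j. \tag{10}$$
Here each $f_{\alpha j}\in\mathcal P$ is zero or homogeneous of degree at least $j\kappa-C$.

*Step 4: two valuations.* Let $v_1$ be an extension to $\bar\Bbbk$ of the order of vanishing at $h=\dot h=\dots=0$. Letting $j\to\infty$ in (10) gives $v_1(\theta)\le-\kappa<0$. Hence $\theta$ is not algebraic over $\operatorname{Frac}\mathcal O$, and by (9) neither is $\varphi$.

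Let $h_i^{(j)}$ be a variable of highest order $j$ for which $\beta=\partial\varphi/\partial h_i^{(j)}\ne0$. Put $y=h_i^{(j+1)}$. Let $\mathbb F\subset\bar\Bbbk$ be the algebraic closure of the field generated by $\mathcal O$ and all variables other than $y$. Then (9) gives
$$\theta=\beta\,(y-y_0)\qquad\text{with }\beta,y_0\in\mathbb F.$$
Let $v_2$ be an extension to $\bar\Bbbk$ of the order of vanishing at $y=y_0$ on $\mathbb F(y)$. It is nonnegative on $\mathcal P\subset\mathbb F[y]$, so its value on the right-hand side of (10) is bounded below. On the left-hand side its value is $v_2(c)-j$. This is a contradiction. □

### 3.3 An explicit control system

Theorem 9 lets us replace (6), away from the zeros of one function $a$, by an explicit system that is controllable on an invariant analytic set. We write $p=(p_0,\dots,p_s)$ for the variables $[w]_s$.

**Lemma 10** *There exist $s\ge r$, a vector $G$ of generators of $\mathfrak p\cap\mathcal A_s$, and an element $a\in\mathcal A\setminus\mathfrak p$ with a factor $a_1\in\mathcal A_s$. There also exist a system*
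$$\dot p=f(t,p,v)=f_0(t,p)+B_0(t,p)v \tag{11}$$
*with coefficients in $\mathcal A_s[1/a_1]$ and a vector $v^*$ over $\mathcal A[1/a]$, such that the following hold.*

1. *The first $r$ block rows of (11) are $\dot p_j=p_{j+1}$, $0\le j<r$.*
2. *We have $G_t+G_pf=CG$, where the matrix $C$ is affine in $v$ with coefficients in $\mathcal A_s[1/a_1]$.*
3. *The entries of $Dp-f(t,p,v^*)$ lie in $\mathfrak p\,\mathcal A[1/a]$.*
4. *Put $A=f_p(t,p,v^*)$ and $B_{j+1}=AB_j-DB_j$. There are a splitting $p=(y_1,y_2)$ of the components, a subvector $G_1$ of $G$, and an integer $\kappa$ with the following properties. The matrix $G_{1;y_2}$ is invertible over $\mathcal A[1/a]$. So is a square matrix formed from columns of $\pi[B_0\ \cdots\ B_\kappa]$, where $\pi p=y_1$.*

*Proof* Choose $s\ge r$ so large that every $\mathbb E$-linear relation in $\Omega$ among the components of $dw,\dots,dw^{(r-1)}$ is a combination of differentials of elements of $\mathfrak p\cap\mathcal A_s$. Theorem 5 provides $G$. Consider the linear system
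$$G_t+G_p\xi=0,\qquad \xi_j=p_{j+1}\quad(0\le j<r).$$
It has coefficients in $\operatorname{Frac}(\mathcal A_s/(\mathfrak p\cap\mathcal A_s))$, and $\xi=Dp$ solves it over $\mathbb E$. Hence its general solution is $f_0+B_0v$ with $f_0$ and $B_0$ over the smaller field, and $Dp=f_0+B_0v^*$ with $v^*$ over $\mathbb E$. Choosing representatives gives parts 1–3.

For part 4 we compute over $\mathbb E$. We use three spaces of row vectors:

- $X$, the annihilator of all $B_j$;
- $Y$, the row space of $G_p$;
- $Z$, the rows supported in the blocks $0,\dots,r-1$.

Put $\xi^\sharp=D\xi+\xi A$. The identity
$$\xi^\sharp B_j=D(\xi B_j)+\xi B_{j+1} \tag{12}$$
shows that $X^\sharp\subseteq X$. Differentiating part 2 with respect to $p$ and using part 3 gives $G_p^\sharp=CG_p$, so $Y^\sharp\subseteq Y$. Since $YB_0=0$, induction with (12) gives $Y\subseteq X$. The annihilator of $B_0$ is $Y+Z$, and therefore
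$$X=Y+(X\cap Z).$$

The map $\xi\mapsto\xi\,dp\in\Omega$ vanishes on $Y$. For $\xi\in Z$, part 1 gives $\partial(\xi\,dp)=\xi^\sharp dp$. Thus the image of $X$ is a submodule of finite dimension, and it is zero by Theorem 9. The choice of $s$ now gives $X\cap Z\subseteq Y$, so $X=Y$.

Consequently, the columns of $B_0,\dots,B_\kappa$ span $\ker G_p$ for some $\kappa$. Let $G_{1;y_2}$ be a nonsingular submatrix of $G_p$ of maximal size. Then $\pi$ maps $\ker G_p$ bijectively onto the space of the $y_1$, and so $\pi[B_0\ \cdots\ B_\kappa]$ has a nonzero maximal minor. Take for $a$ the product of all denominators used and of the numerators of the two determinants. Since $\mathfrak p$ is prime, $a\notin\mathfrak p$. □

We collect $G$ and the numerators in part 3 into a vector $H$ with entries in $\mathfrak p$. We fix $s_1$ such that $a$ and $H$ are defined over $\mathcal A_{s_1}$.

### 3.4 Approximate solutions

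Let $q\ge1$. Let $\tilde w$ be a polynomial in $\varepsilon$ of degree at most $q$, with coefficients in $\mathcal O^{m+n}$ and without constant term, that solves (6) modulo $\varepsilon^{q+1}$. Consider the formal solution of (6) with
$$w_2=\tilde w_2+\varepsilon^qh.$$
It arises from $\hat w$ by substitution, so all elements of $\mathfrak p$ vanish on it. It equals $\tilde w+\varepsilon^q(0,h)$ modulo $\varepsilon^{q+1}$.

The function $a$ does not vanish on this solution. Indeed, let $\varepsilon^jc_j(t,h,\dot h,\dots)$ be the leading term of $a$ in $\mathcal S$. After the substitution, the part of degree $j$ in $h$ has the leading term $\varepsilon^{qj}c_j$. Thus the value of $a$ has the form
$$\varepsilon^d\big(a_*(t,h,\dot h,\dots)+O(\varepsilon)\big),\qquad 0\ne a_*\in\mathcal P.$$

We now specialize
$$h=h_\beta=h_0+\sum_{i=1}^{n_b}\beta_ih_i,$$
where the $h_i$ are polynomials in $t$ and
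$$a_*(t,h_0,\dot h_0,\dots)\not\equiv0. \tag{13}$$
Condition (13) can be met by an arbitrarily small $h_0$ that vanishes to any prescribed order at both end points. To see this, choose such a polynomial with a suitable jet at one interior point and multiply it by a generic small number.

Put $\sigma=(\varepsilon,\beta)$ and $e(t)=(t-\underline t)(t-\bar t)$. In general $a$ will have zeros along the solutions we construct. We therefore need an approximate solution whose residual vanishes to high order at these zeros.

**Lemma 11** *For every $N>q$ there is a function $\zeta(t,\sigma)$, analytic near $\mathbb I\times\{0\}$, with*
$$\zeta=\tilde w+\varepsilon^q(0,h_\beta)+O(\varepsilon^{q+1}) \tag{14}$$
*and*
$$a(t,[\zeta]_{s_1})=\varepsilon^d\,WU,\qquad H(t,[\zeta]_{s_1})=(\varepsilon^{d+1}eW)^NQ. \tag{15}$$
*Here $W,U,Q$ are analytic in $(t,\sigma)$, $W$ is a monic polynomial in $t$, and $U$ has no zeros on $\mathbb I\times\{0\}$.*

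*Proof* Let $\check w\in\mathcal O[\beta][[\varepsilon]]^{m+n}$ be the specialized formal solution. By (13), $\varepsilon^{-d}a(t,[\check w]_{s_1})$ is a unit of $\mathcal O[[\sigma]]$ times a monic polynomial $\check W$ as in Sect. 2.3.

Put $N_0=(d+1)N$, and let $w^{\rm tr}$ be the truncation of $\check w$ modulo $\varepsilon^{N_0}$. Division gives
$$\check w=w^{\rm tr}+\varepsilon^{N_0}\check S+\varepsilon^{N_0}(e\check W)^{N+s_1}\check Q, \tag{16}$$
where $\check S$ is a polynomial in $t$ with coefficients in $\mathbb R[[\sigma]]^{m+n}$.

Now regard the coefficients of a polynomial $S$ and of a monic polynomial $W$, of the same degrees as $\check S$ and $\check W$, as unknowns. Set $\zeta=w^{\rm tr}+\varepsilon^{N_0}S$. For all values of the unknowns, $\zeta\equiv\check w$ modulo $\varepsilon^{N_0}$. Hence
$$\varepsilon^{-d}a(t,[\zeta]_{s_1})\qquad\text{and}\qquad\varepsilon^{-N_0}H(t,[\zeta]_{s_1})$$
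are analytic in $t$, $\sigma$ and the unknowns.

We require that their remainders under division by $W$ and by $(eW)^N$, respectively, vanish. These are finitely many equations, analytic near $\sigma=0$, $S=\check S|_{\sigma=0}$, $W=\check W|_{\sigma=0}$. By (16) and the uniqueness of division, $(\check S,\check W)$ is a formal solution. Artin's theorem gives a convergent solution with the same value at $\sigma=0$. This yields (14) and (15), and $U(t,0)$ is the value at $\sigma=0$ of the unit above. □

### 3.5 Exact solutions

We correct $\zeta$ by steering (11) on a grid that accumulates at the zeros of $eW$.

**Lemma 12** *Let $k\ge r$, and let $N$ be sufficiently large. For all sufficiently small $\sigma$ with $\varepsilon>0$, equation (6) has a solution $w\in C^k(\mathbb I,\mathbb R^{m+n})$ with $\|w-\zeta\|_{C^k}\le\varepsilon^{q+1}$ and with $[w]_k=[\zeta]_k$ at both end points.*

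*Proof* Put $\rho(t)=\varepsilon^{d+1}|e(t)W(t,\sigma)|$. This function has finitely many zeros, which include the end points. Both $\rho$ and its Lipschitz constant are $O(\varepsilon)$.

We call a quantity *moderate* if it is bounded by $\rho^{-M}$ with $M$ independent of $N$. We call it *negligible* if it is bounded by $\rho^{M}$ with $M\to\infty$ as $N\to\infty$. These bounds are required at all times with $\rho>0$ and for all $\sigma$ below a threshold that may depend on $N$. Constant factors can therefore be ignored.

Let $P=[\zeta]_s$, and evaluate $v^*$, $A$ and $B_j$ along $\zeta$. By (15), $|a|\ge\rho$ along $\zeta$. So these functions, their derivatives up to any fixed order, and the two inverses in part 4 of Lemma 10 are moderate. The same holds for the derivatives of $f_0$ and $B_0$ on the ball of radius $\rho(t)^2$ about $(t,P(t))$. Again by (15), $G(t,P)$ and the defect $\dot P-f(t,P,v^*)$ are negligible, together with their first $k$ derivatives.

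*Step 1: the grid.* Let $M\ge3$, to be fixed in Step 2. On each component of $\{\rho>0\}$ in $\mathbb I$, choose a doubly infinite grid that exhausts it, with $t_{i+1}-t_i$ comparable to $\rho(t_i)^M$. By Łojasiewicz's inequality, $G$ has a zero at negligible distance from each $(t_i,P(t_i))$. After a negligible displacement of the grid points, we thus have vectors $P_i$ with $G(t_i,P_i)=0$ and with $P_i-P(t_i)$ negligible.

*Step 2: the linear response.* Choose $\chi_0,\dots,\chi_\kappa\in C_c^\infty(0,1)$ such that, for $0\le j,l\le\kappa$, the integral $\int_0^1\chi_j(\xi)(-\xi)^l/l!\,d\xi$ equals one if $j=l$ and zero otherwise. On a grid interval of length $\tau=t_{i+1}-t_i$, use the control
$$v=v^*+\sum_{j=0}^\kappa\tau^{-j-1}\chi_j\Big(\frac{t-t_i}{\tau}\Big)c_j .$$
In $c=(c_0,\dots,c_\kappa)$ we retain only the components that belong to the columns selected in part 4 of Lemma 10.

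Let $\dot X=AX$ with $X(t_i)=I$. Then $\frac{d^j}{dt^j}(X^{-1}B_0)=(-1)^jX^{-1}B_j$. For large $M$, Taylor's formula gives
$$X(t_{i+1})\int_{t_i}^{t_{i+1}}X^{-1}B_0(v-v^*)\,dt=\sum_jB_j(t_i)c_j+O(\tau\rho^{-M_0}|c|),$$
where $M_0$ is independent of $M$ and $N$. Write $Sc$ for the image of the left-hand side under $\pi$. We fix $M$ so large that $S$ has a moderate inverse.

*Step 3: steering.* Let $\eta$ be a negligible power of $\rho(t_i)$ that bounds the defect on $[t_i,t_{i+1}]$ and the two differences $P_i-P(t_i)$ and $P_{i+1}-P(t_{i+1})$. For $|c|\le\sqrt\eta$, solve (11) with $p(t_i)=P_i$. Gronwall's inequality bounds $p-P$ by a moderate multiple of $\sqrt\eta$. For large $N$ the solution therefore exists on the whole grid interval. Expanding $f$ to first order gives
$$\pi\big(p(t_{i+1})-P_{i+1}\big)=Sc+E(c),$$
where $E$ is continuous and bounded by a moderate multiple of $\eta$. For large $N$, the map $-S^{-1}E$ sends the ball $|c|\le\sqrt\eta$ into itself. Brouwer's theorem gives a $c$ with $\pi p(t_{i+1})=\pi P_{i+1}$.

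By part 2 of Lemma 10, $G(t,p(t))$ solves a homogeneous linear differential equation. It vanishes at $t_i$, hence identically. So $p(t_{i+1})$ and $P_{i+1}$ are zeros of $G_1(t_{i+1},\cdot)$ with the same component $y_1$. Both are at negligible distance from $P(t_{i+1})$, where $G_{1;y_2}$ has a moderate inverse. It follows that $p(t_{i+1})=P_{i+1}$.

*Step 4: gluing.* The control equals $v^*$ near the grid points, so the pieces form a smooth solution of (11) on $\{\rho>0\}$. By differentiating (11), we see that $p-P$ and its first $k$ derivatives are negligible.

Put $w=p_0$. By part 1 of Lemma 10, $w^{(j)}=p_j$ for $j\le r$. The components of $w_1-\mathcal N$ lie in the ideal generated by $G$, so $w$ solves (6) on $\{\rho>0\}$. At the zeros of $\rho$ we set $w=\zeta$. Since $[w-\zeta]_k$ tends to zero there, $w$ is $C^k$ and solves (6) on $\mathbb I$. The remaining assertions follow from $\rho=O(\varepsilon)$ and $\rho(\underline t)=\rho(\bar t)=0$. □

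**Lemma 13** *Let $k\ge r$, and let $\tilde w$ be as in Sect. 3.4. Let $\Psi(w)\in\mathbb R^{n_b}$ be a smooth function of $[w]_k(\underline t)$ and $[w]_k(\bar t)$. Assume that $\Psi(\tilde w)=O(\varepsilon^{q+1})$ and that its derivative at $w=0$ is surjective on the functions $(0,h)$. Then for every $\eta>0$ there are $c,\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$ and $|b|\le c\varepsilon^q$, equation (6) has a $C^k$ solution with $\Psi(w)=b$ and $\|w-\tilde w\|_{C^k}\le\eta\varepsilon^q$.*

*Proof* Choose polynomials $h_1,\dots,h_{n_b}$ such that the derivative of $\Psi$ maps the $(0,h_i)$ to the unit vectors. Choose $h_0$ with (13), with $\|h_0\|_{C^k}\le\eta/3$, and with $[h_0]_k=0$ at both end points. Take $c$ so small that, for $|\beta|\le2c$, Lemma 12 applies and $\|h_\beta\|_{C^k}\le2\eta/3$.

By (14),
$$\varepsilon^{-q}\Psi(\zeta)=\beta+O(\varepsilon)$$
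uniformly for $|\beta|\le2c$, and the left-hand side is continuous in $\beta$. For small $\varepsilon$, Brouwer's theorem gives a $\beta$ with $\Psi(\zeta)=b$. The solution from Lemma 12 has the same boundary data as $\zeta$ and satisfies the estimate. □

Returning to the original variables, we obtain the main result.

**Theorem 14** *Let Hypothesis 1 hold, let the boundary conditions be independent, and let $k,q\ge1$. Suppose that*
$$\tilde z=z^*+\varepsilon z_1+\dots+\varepsilon^qz_q,\qquad z_j\in\mathcal O^n,$$
*satisfies (2) and (3) up to terms $O(\varepsilon^{q+1})$. Then for every $\eta>0$ there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $|b|\le c\varepsilon^q$, there exists $z\in C^k(\mathbb I,\mathbb R^n)$ with*
$$F(t,z,\dot z)=0\ \text{ on }\mathbb I,\qquad \Psi(z)=b,\qquad \|z-\tilde z\|_{C^k}\le\eta\,\varepsilon^q.$$

*Proof* Apply Lemma 13, with $k+r$ in place of $k$, to $\tilde w=(L(\tilde z-z^*),\tilde z-z^*)$ and to the boundary function $\Psi(z^*+Rw_1+\Pi w_2)$. The surjectivity assumption holds because $\Pi\mathcal O^n=\ker L$. Then define $z$ by (5). □

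For $q=1$, the theorem says that every $\Delta z\in\ker L$ with $\Psi'\Delta z=0$ is tangent to the feasible set. This is the conclusion of Ljusternik's theorem. The choice $q=1$, $\tilde z=z^*$, $\varepsilon=|b|/c$ gives the linear test for local controllability.

**Corollary 15** *Let Hypothesis 1 hold, let $\Psi(z^*)=0$, and let the boundary conditions be independent. Then there is a constant $C$ such that every sufficiently small $b$ is attained, $\Psi(z)=b$, by a $C^k$ solution of (2) with $\|z-z^*\|_{C^k}\le C|b|$.*

An initial condition on the full state of a DAE is usually not independent. The next corollary covers this case. Its proof uses the counting of derivatives from Levi's lemma in differential algebra [15].

**Corollary 16** *Let Hypothesis 1 hold, let $\Delta z\in C^\infty(\mathbb I,\mathbb R^n)$ vanish near $\underline t$, and let $\eta>0$. For all small $\varepsilon>0$, equation (2) has a $C^k$ solution with*
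$$[z]_k(\underline t)=[z^*]_k(\underline t),\qquad \|z-z^*-\varepsilon\Pi\Delta z\|_{C^k}\le\eta\varepsilon.$$

*Proof* Put $j=k+2r$. Approximate $\Delta z$ in $C^{j+r}$ by a polynomial $h$ with $[h]_j(\underline t)=0$. Apply Lemma 13 in $C^{j+r}$ with $q=1$, $\tilde w=(0,\varepsilon h)$, $\Psi(w)=[w_2]_j(\underline t)$ and $b=0$.

Since $\mathcal N$ vanishes to second order, each of its first $j$ total derivatives is a sum of terms with two factors that are components of $[w]_{j+r}$. In each term, one of the two factors has order at most $r+j/2\le j$. Hence (6) gives
$$|[w_1]_j(\underline t)|\le C\,\|w\|_{C^{j+r}}\,|[w]_j(\underline t)|=O(\varepsilon)\,|[w_1]_j(\underline t)|.$$
For small $\varepsilon$ this forces $[w]_j(\underline t)=0$. Now use (5). □

## 4 Necessary conditions

In this section all derivatives of the data are evaluated along $z^*$.

### 4.1 Initial value problems

**Theorem 17** *Let $z^*$ be a local minimum of (1) subject to (2) and to arbitrary conditions on $z(\underline t)$. Let Hypothesis 1 hold. Then there exist $\lambda\in C^\infty(\mathbb I,\mathbb R^m)$ and $\nu\in\mathbb R^{(\ell+1)m}$ such that*
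$$\begin{aligned}
&\text{(a)}\quad \tfrac{d}{dt}(F_{\dot z}^T\lambda)=\mathcal K_z^T+F_z^T\lambda&&\text{on }\mathbb I,\\
&\text{(b)}\quad F_{\dot z}^T\lambda+F_{\ell;z}^T\,\nu=-\mathcal M_z^T&&\text{at }\bar t,\\
&\text{(c)}\quad F_{\ell;\dot z,\dots,z^{(\ell+1)}}^T\,\nu=0&&\text{at }\bar t.
\end{aligned}\tag{17}$$
*The function $\lambda$ is unique and equals $-R^*\mathcal K_z^T$.*

*Proof* Let $\Delta z$ be smooth and vanish near $\underline t$. Corollary 16, applied to $\pm\Delta z$ with $\eta\to0$, gives $\mathcal J'\Pi\Delta z=0$. With $\Lambda(f)=-\mathcal J'Rf$, this reads
$$\mathcal J'\Delta z+\Lambda(L\Delta z)=0. \tag{18}$$
For $f$ vanishing near $\underline t$, integration by parts gives
$$\Lambda(f)=\int_{\underline t}^{\bar t}\lambda^Tf\,dt+\nu^T[f]_\ell(\bar t),\qquad \lambda=-R^*\mathcal K_z^T,$$
with a fixed vector $\nu$. Insert this into (18) and integrate by parts once more. The integral term yields (17a), and the coefficients of $[\Delta z]_{\ell+1}(\bar t)$ yield (17b) and (17c). Uniqueness follows from $R^*L^*=I$. □

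For $F=F(t,x,u,\dot x)$, equation (17a) splits into
$$\tfrac{d}{dt}(F_{\dot x}^T\lambda)=\mathcal K_x^T+F_x^T\lambda,\qquad 0=\mathcal K_u^T+F_u^T\lambda.$$
These are the nonlinear counterparts of the equations of the formal optimality system (53) in [12]. Under Hypothesis 1 they are thus necessary as they stand. Only the end condition has to be changed, by the multiplier $\nu$ for the explicit and hidden constraints at $\bar t$.

### 4.2 Boundary conditions and restricted controls and states

We now admit general boundary conditions (3) and restrictions
$$g(t,z(t))\le0\quad\text{on }\mathbb I \tag{19}$$
with a smooth vector function $g$. No rank condition or relative degree is assumed for $g$.

**Theorem 18** *Let $z^*$ be a local minimum of (1) subject to (2), (3) and (19). Let Hypothesis 1 hold. Then there exist $\lambda_0\ge0$, $\gamma\in\mathbb R^{n_b}$ and a vector $\mu$ of nonnegative measures on $\mathbb I$, not all zero, together with a distribution $\Lambda$ supported in $\mathbb I$, such that $\int g^Td\mu=0$ and*
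$$\lambda_0\mathcal J'\Delta z+\gamma^T\Psi'\Delta z+\int_{\mathbb I}(g_z\Delta z)^Td\mu+\Lambda(L\Delta z)=0 \tag{20}$$
*for all $\Delta z\in C^\infty(\mathbb I,\mathbb R^n)$.*

*One can take $\lambda_0=1$ if the boundary conditions are independent and some $\Delta z\in\ker L$ satisfies $\Psi'\Delta z=0$ and $g+g_z\Delta z<0$ on $\mathbb I$.*

*Proof* Let $\Phi(\Delta z)$ denote the sum of the first three terms in (20). We first choose the multipliers so that $\Phi$ vanishes on $\ker L$. If the boundary conditions are not independent, this is possible with $\lambda_0=0$, $\mu=0$ and $\gamma\ne0$.

Otherwise let $\mathbb V=\ker L\cap\ker\Psi'$. Suppose that some $\Delta z\in\mathbb V$ satisfies $\mathcal J'\Delta z<0$ and $g+g_z\Delta z<0$ on $\mathbb I$. Theorem 14 with $q=1$ and $b=0$ gives solutions of (2) and (3) with
$$g(t,z)=(1-\varepsilon)g+\varepsilon(g+g_z\Delta z)+O(\eta\varepsilon+\varepsilon^2).$$
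For small $\eta$ and $\varepsilon$ they satisfy (19) and have smaller cost than $z^*$, which is impossible.

So the affine set $\{(\mathcal J'\Delta z,\,g+g_z\Delta z):\Delta z\in\mathbb V\}$ misses the open negative cone in $\mathbb R\times C^0$. Separation gives nonnegative $(\lambda_0,\mu)\ne0$ with
$$\lambda_0\mathcal J'\Delta z+\int_{\mathbb I}(g+g_z\Delta z)^Td\mu\ge0\qquad\text{on }\mathbb V.$$
Taking $\Delta z=0$ gives $\int g^Td\mu=0$. The linear part then vanishes on $\mathbb V$, so on $\ker L$ it equals $-\gamma^T\Psi'$ for some $\gamma$. Under the additional assumption of the theorem, the inequality excludes $\lambda_0=0$.

In both cases $\Phi(\Pi\Delta z)=0$ for all polynomials $\Delta z$, and by density for all smooth $\Delta z$. This is (20) with $\Lambda(f)=-\Phi(Rf)$. □

Since Theorem 14 holds to every order, it also gives higher order conditions. We write $\mathcal F(z)=F(\cdot,z,\dot z)$.

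**Theorem 19** *Let $z^*$ be a local minimum of (1)–(3). Let Hypothesis 1 hold, and let the boundary conditions be independent. Let $\gamma$ and $\Lambda$ satisfy (20) with $\lambda_0=1$ and $\mu=0$. Then*
$$\mathcal J''(\Delta z,\Delta z)+\gamma^T\Psi''(\Delta z,\Delta z)+\Lambda\big(\mathcal F''(\Delta z,\Delta z)\big)\ge0$$
*for all smooth $\Delta z$ with $L\Delta z=0$ and $\Psi'\Delta z=0$.*

*Proof* It suffices to treat analytic $\Delta z$. Indeed, we can approximate $\Delta z$ by polynomials with the same jets of high order at the end points and apply $\Pi$.

By controllability and independence, there is $z_2\in\mathcal O^n$ with
$$Lz_2=-\tfrac12\mathcal F''(\Delta z,\Delta z),\qquad \Psi'z_2=-\tfrac12\Psi''(\Delta z,\Delta z).$$
Apply Theorem 14 with $q=2$, $z_1=\Delta z$ and $b=0$. Since $\mathcal J'\Delta z=0$ by (20), letting $\varepsilon\to0$ and then $\eta\to0$ gives $\mathcal J'z_2+\frac12\mathcal J''(\Delta z,\Delta z)\ge0$. Now express $\mathcal J'z_2$ by (20). □

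**Remark 20** Theorems 18 and 19 also apply to piecewise analytic minima, such as bang-bang solutions, when piecewise $C^k$ competitors are admitted and Hypothesis 1 holds on each of the finitely many closed arcs. One maps the arcs to a common interval, stacks the equations, and includes the junction conditions in $\Psi$. Independence then refers to the boundary and junction conditions together.

## 5 Examples

In the examples, complex unknowns stand for pairs of real ones.

**Example 21** For equation (4) and $z^*=0$ we have $L\Delta z=-(t+i)\Delta x$. So Hypothesis 1 holds with $\ell=0$, and all the results above apply.

Hypothesis 3 of [12] fails near every point of $z^*$. For each $j$, the Jacobian $F_{j;\dot z,\dots,z^{(j+1)}}$ has rank $2j$ along $z^*$. The equation $F_j=0$ can be solved for $[x]_j$, so it has solutions with $u\ne0$ arbitrarily close to the jets of $z^*$. At these the rank is $2j+2$.

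The weak basic constraint qualification of [16] also fails, since $F_u$ and $F_{\dot x}$ vanish along $z^*$ while $F_x$ is invertible. The theorem of [10] does not apply either. At functions with $\dot x=2u\ne0$, the linearization is $u\Delta\dot x-(t+i)\Delta x$, which has no differential right inverse.

**Example 22** Controllability cannot be replaced by regularity of the linearization. Add the equation $\dot u=0$ to (4), and impose no boundary conditions. The linearization at $z^*=0$ consists of $\Delta\dot u=0$ and $(t+i)\Delta x=0$. It is regular and strangeness free, and $L$ is surjective on $C^\infty$.

For a constant $u>0$ and $\varphi(t)=t^2/2+it$, every solution satisfies
$$\tfrac{d}{dt}\big(e^{-\varphi/u}x\big)=u\,e^{-\varphi/u}.$$
The integral of $e^{-\varphi/u}$ over $\mathbb R$ is $\sqrt{2\pi u}\,e^{-1/(2u)}$, and the part with $|t|>2$ is bounded by $ue^{-2/u}$. Hence
$$|x(-2)|+|x(2)|\ge u\sqrt{2\pi u}\;e^{3/(2u)}-u^2\to\infty\qquad(u\to0^+).$$
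This is the mechanism of delayed loss of stability [19, 21].

All solutions near $z^*$ therefore have $u\le0$, although $(\Delta x,\Delta u)=(0,1)$ lies in $\ker L$. So the conclusion of Theorem 14 fails. Moreover, $z^*$ is a local minimum of $\mathcal J=-u(2)$. In (20), the direction $(0,1)$ forces $\lambda_0=0$, and then surjectivity forces $\Lambda=0$.

**Example 23** Analyticity of $F$ cannot be replaced by smoothness. Let $\mathbb I=[0,1]$, $x\in\mathbb C$ and $u\in\mathbb R$. For $u\ne0$ put $\phi=(-1+it)e^{1/u^2}$. Its total derivative is
$$D\phi=e^{1/u^2}\big(\xi+i(1-t\xi)\big),\qquad \xi=2\dot u/u^3.$$
The second factor has modulus at least $(1+t^2)^{-1/2}$. Therefore $c=1/D\phi$ and $e^{\bar\phi}$ extend to $C^\infty$ functions of $(t,u,\dot u)$ that vanish to infinite order at $u=0$. Consider
$$x+c\,\dot x-c\,e^{\bar\phi}=0,\qquad u(0)=u(1)=0.$$
The linearization at $z^*=0$ is $\Delta x=0$. It is controllable, and the boundary conditions are independent.

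On a component of $\{u\ne0\}$, a solution satisfies
$$\tfrac{d}{dt}(e^\phi x)=|e^\phi|^2>0.$$
But $e^\phi x$ tends to zero at both ends of the component. So there is no such component, and $z^*=0$ is the only feasible function. It minimizes $\mathcal J=\int_0^1u\,dt$, while (20) forces all multipliers to vanish.

The equation has an uncontrollable fast mode whose rate $D\phi$ is a total derivative without zeros. This is what Theorem 9 excludes for analytic equations.

## 6 Conclusions

For an analytic DAE and an analytic solution, controllability of the linearization along that solution can take the place of an index. It implies the existence of neighboring solutions, local controllability with respect to independent boundary data, and optimality conditions in the original data on the whole interval. Examples 22 and 23 show that neither controllability nor the analyticity of the equation can be omitted from Theorems 14 and 18.

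Two questions remain open. One is whether the reference solution may be merely smooth when $F$ is analytic. The other is whether surjectivity of $L$ suffices in Theorem 17 when the full initial state is prescribed.

## References

1. Aranda-Bricaire E, Moog CH, Pomet J-B (1995) A linear algebraic framework for dynamic feedback linearization. *IEEE Trans Automat Control* 40:127–132
2. Artin M (1968) On the solutions of analytic equations. *Invent Math* 5:277–291
3. Clarke F, de Pinho MR (2010) Optimal control problems with mixed constraints. *SIAM J Control Optim* 48:4500–4524
4. Coron J-M (2007) Control and nonlinearity. American Mathematical Society, Providence
5. Devdariani EN, Ledyaev YuS (1999) Maximum principle for implicit control systems. *Appl Math Optim* 40:79–103
6. Fliess M (1990) Some basic structural properties of generalized linear systems. *Syst Control Lett* 15:391–396
7. Fliess M, Join C, Koseleff P-V (2026) Euler-Lagrange-like equations for the optimal control of arbitrary nonlinear systems with equality and inequality constraints: preliminary results. arXiv:2612.01360
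8. Frisch J (1967) Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent Math* 4:118–138
9. Gerdts M (2006) Local minimum principle for optimal control problems subject to differential-algebraic equations of index two. *J Optim Theory Appl* 130:441–460
10. Gromov M (1986) Partial differential relations. Springer, Berlin
11. Jacobson N (1943) The theory of rings. American Mathematical Society, New York
12. Kunkel P, Mehrmann V (2008) Optimal control for unstructured nonlinear differential-algebraic equations of arbitrary index. *Math Control Signals Syst* 20:227–269
13. Kunkel P, Mehrmann V (2011) Formal adjoints of linear DAE operators and their role in optimal control. *Electron J Linear Algebra* 22:672–693
14. Levelt AHM (1975) Jordan decomposition for a class of singular differential operators. *Ark Mat* 13:1–27
15. Levi H (1942) On the structure of differential polynomials and on their theory of ideals. *Trans Amer Math Soc* 51:532–568
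16. Li A, Ye JJ (2017) Necessary optimality conditions for implicit control systems with applications to control of differential algebraic equations. arXiv:1709.01392
17. Moreira RB, de Oliveira VA (2026) A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021
18. de Pinho MR, Vinter RB (1997) Necessary conditions for optimal control problems involving nonlinear differential algebraic equations. *J Math Anal Appl* 212:493–516
19. Neishtadt AI (1987) Persistence of stability loss for dynamical bifurcations I. *Differ Equ* 23:1385–1391
20. Roubíček T, Valášek M (2002) Optimal control of causal differential-algebraic systems. *J Math Anal Appl* 269:616–641
21. Shishkova MA (1973) Examination of a system of differential equations with a small parameter in the highest derivatives. *Soviet Math Dokl* 14:483–487
22. Hotta R, Takeuchi K, Tanisaki T (2008) D-modules, perverse sheaves, and representation theory. Birkhäuser, Boston
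23. Łojasiewicz S (1959) Sur le problème de la division. *Studia Math* 18:87–136
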